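# A Short Proof of the Approximation Scheme for the Fuzzy $K$-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the fuzzy $K$-means problem, every data point is shared among $K$ clusters. Blömer, Brauer and Bujna proved that the problem has a polynomial-time approximation scheme (PTAS) for fixed $K$, by constructing hard clusters that imitate the fuzzy ones. We prove their theorem from a single variance computation, without any hard clusters. The resulting runtime for $N$ points in $\mathbb R^D$ is $D\cdot N^{O(K/\epsilon)}$. This improves the original bound, and it depends on neither the weights nor the fuzzifier. The same computation also gives their randomized linear-time algorithm for balanced solutions.

## 1 Introduction

A hard clustering divides a data set into disjoint groups, whereas a soft clustering may split each point among several groups. For the hard $K$-means problem, many approximation schemes rest on the fact that a small sample of a cluster has almost the same mean as the cluster. A soft cluster is not a subset of the data, so earlier work on fuzzy $K$-means first rounds it to one. We show that this rounding is unnecessary. A fuzzy cluster defines a probability distribution on the data, and the sampling argument needs nothing more.

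### 1.1 Fuzzy $K$-Means

The objective goes back to Dunn [7] and Bezdek [1]. We use the weighted version from [2] and write $[N]=\{1,\dots,N\}$.

**Problem 1 (Fuzzy $K$-means).** The input consists of weighted points $X=\{(x_n,w_n)\}_{n\in[N]}\subset\mathbb R^D\times\mathbb R_{\ge0}$, a number of clusters $K\in\mathbb N$, and a fuzzifier $m\in\mathbb N$. A *solution* consists of means $C=(\mu_1,\dots,\mu_K)\in(\mathbb R^D)^K$ and memberships $R=(r_{nk})\in[0,1]^{N\times K}$ with $\sum_k r_{nk}=1$ for every $n$. The goal is to minimize

$$\phi(C,R)=\sum_{k=1}^K\sum_{n=1}^N r_{nk}^m\,w_n\,\|x_n-\mu_k\|^2 .$$

We write $\phi^{OPT}$ for the optimal cost and call $R_k=\sum_n r_{nk}^m w_n$ the *weight* of cluster $k$. As in [2], means may coincide. To exclude trivial cases, we assume $N\ge2$ and $W:=\sum_n w_n>0$.

**Optimal memberships.** For fixed means, the best memberships are classical [1] and can be found point by point. Let $d_k=\|x_n-\mu_k\|^2$. If $m=1$ or some $d_k$ is zero, it is optimal to assign $x_n$ entirely to a nearest mean. Otherwise, take

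$$r_{nk}=\frac{d_k^{-1/(m-1)}}{\sum_l d_l^{-1/(m-1)}} . \tag{1}$$

To check optimality, note that $\lambda=d_kr_{nk}^{m-1}$ does not depend on $k$. By convexity, every probability vector $s$ then satisfies

$$\sum_k d_ks_k^m\ \ge\ \sum_k d_kr_{nk}^m+m\lambda\sum_k(s_k-r_{nk})\ =\ \sum_k d_kr_{nk}^m .$$

We call $C$ with these memberships the solution *induced* by $C$. Its cost is $\phi(C):=\min_R\phi(C,R)$.

We count arithmetic operations, including powers and roots, at unit cost. An induced solution and its cost can then be computed in time $O(NKD)$. Section 6.2 shows that roots can be avoided.

### 1.2 Related Work

Blömer, Brauer and Bujna [2, Theorem 2] gave the first PTAS for Problem 1. For rational weights, it deterministically finds a $(1+\epsilon)$-approximation in time

$$D\cdot N^{O\left(\frac{K^2\log K}{\epsilon}\left(m\log\frac m\epsilon+\log\frac{w_{\max}}{w_{\min}}\right)\right)} . \tag{2}$$

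Their proof has four stages.

1. Clusters of very small weight are removed, at a small increase in cost.
2. Points are replicated until every remaining cluster is heavy compared with any single point.
3. The fuzzy clusters are randomly rounded to hard clusters. Three tail bounds control the weights, means and costs of the hard clusters.
4. The means of the hard clusters are approximated by superset sampling [8, 10], which is derandomized by exhaustive search.

The same authors later refined the analysis to remove the weights from the runtime, and accelerated the algorithm with a randomized coreset construction [3]. Further accounts appear in their journal article [4] and in Brauer's dissertation [5]. To our knowledge, all these analyses of the PTAS pass through hard clusters. Our stage-by-stage comparison is with [2], as we have not checked the later versions in full.

The sampling identity that we use (Lemma 1) is not new. For uniform weights it is the lemma of Inaba, Katoh and Imai [8], and for general convex combinations it is Maurey's empirical method [11]. Recently, Wang and Xie [12] used averages of weighted samples for Wasserstein barycenters, and Cheng, Mo, Song and Ding [6] used candidate sets for weighted centroids in fair $k$-means. Our contribution is the observation that this identity, applied to the coefficients $r_{nk}^mw_n$, replaces all four stages above.

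### 1.3 Overview

Section 2 states the results. Section 3 proves the sampling identity, and Section 4 deduces the theorems from it. The whole proof of the PTAS consists of Lemma 1 and Section 4.1. Section 5 lists open questions, and Section 6 contains two supplements on which the theorems do not depend.

## 2 Our Contribution

We reprove the PTAS of [2] and its randomized companion. The other two results of [2], on unsolvability by radicals and on grid search in low dimension, are independent of these and are not treated here.

### 2.1 A PTAS for Fixed $K$

**Theorem 1.** *For every instance of Problem 1 and every $\epsilon\in(0,1]$, a solution $(C,R)$ with*

$$\phi(C,R)\le(1+\epsilon)\,\phi^{OPT}$$

*can be computed deterministically in time $D\cdot N^{O(K/\epsilon)}$.*

This implies [2, Theorem 2], with the usual convention that the logarithms in (2) are at least $1$. Weights may also be irrational or zero.

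As in [2], the algorithm searches over averages of small multisets of input points. The direct analysis reduces the size of these multisets from $\Theta(K/\epsilon)$ to $\lceil1/\epsilon\rceil$, and the input no longer has to be replicated.

### 2.2 A Randomized Algorithm for Balanced Solutions

**Definition 1 (Balanced solution, after [2]).** Let $\alpha\in(0,1]$. A solution with $L\le K$ clusters is *$(\alpha W,K)$-balanced* if $R_l\ge\alpha W$ for all $l\in[L]$.

**Theorem 2.** *Let $\epsilon,\alpha\in(0,1]$, and let $(C^*,R^*)$ be any $(\alpha W,K)$-balanced solution, for instance a cheapest one. Without knowing $(C^*,R^*)$, a randomized algorithm finds a solution of cost at most $(1+\epsilon)\,\phi(C^*,R^*)$ with probability at least $1-1/e$. Its runtime is*

$$O\!\left(ND\cdot\frac K\epsilon\cdot\alpha^{-K\lceil2/\epsilon\rceil}\right).$$

This implies [2, Theorem 4], whose runtime bound $ND\cdot2^{O((K^2/\epsilon)\log(1/(\alpha\epsilon)))}$ is derived there for $\alpha\epsilon\le1/2$.

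## 3 Our Main Technique

Once the memberships are fixed, the cost of a cluster is a weighted sum of squared distances to its mean. The following lemma holds for every such sum, however small or uneven its coefficients are.

**Lemma 1 (Sampling identity, cf. [8, 11]).** *Let $a_1,\dots,a_N\ge0$ have sum $A>0$, and let $f(z)=\sum_n a_n\|x_n-z\|^2$. Draw $t$ indices $n_1,\dots,n_t$ independently, each equal to $n$ with probability $a_n/A$. Then the average $c=\frac1t\sum_{i=1}^t x_{n_i}$ satisfies*

$$\mathbb E\,f(c)=\Bigl(1+\frac1t\Bigr)\min_{z\in\mathbb R^D}f(z).$$

*Proof.* Let $\mu=\mathbb E\,x_{n_1}$ and $\sigma^2=\mathbb E\|x_{n_1}-\mu\|^2$. Since $x_{n_1}-\mu$ has mean zero, every fixed $z\in\mathbb R^D$ satisfies

$$f(z)=A\cdot\mathbb E\|x_{n_1}-z\|^2=A\bigl(\sigma^2+\|z-\mu\|^2\bigr). \tag{3}$$

In particular, $\min f=A\sigma^2$. The vectors $x_{n_i}-\mu$ are independent with mean zero, so only the terms with $i=j$ contribute to

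$$\mathbb E\|c-\mu\|^2=\frac1{t^2}\sum_{i,j=1}^t\mathbb E\langle x_{n_i}-\mu,\ x_{n_j}-\mu\rangle=\frac{\sigma^2}t .$$

By (3), we obtain $\mathbb E f(c)=A(\sigma^2+\sigma^2/t)$. ∎

## 4 Proofs

### 4.1 Exhaustive Search (Proof of Theorem 1)

Let $t=\lceil1/\epsilon\rceil$ and

$$\mathcal G_t=\Bigl\{\tfrac1t(x_{n_1}+\dots+x_{n_t})\ :\ n_1,\dots,n_t\in[N]\Bigr\}.$$

The algorithm computes the solution induced by each tuple in $\mathcal G_t^K$ and returns a cheapest one.

**Approximation.** Fix any solution $(C,R)$ with $C=(\mu_1,\dots,\mu_K)$, and let

$$f_k(z)=\sum_{n=1}^N r_{nk}^mw_n\|x_n-z\|^2 .$$

For each $k$ there is a point $c_k\in\mathcal G_t$ with $f_k(c_k)\le(1+\epsilon)f_k(\mu_k)$. If $R_k>0$, this follows from Lemma 1 with $a_n=r_{nk}^mw_n$, because some outcome is no larger than the expectation. If $R_k=0$, then $f_k$ is identically zero and any $c_k$ will do. Hence

$$\phi(c_1,\dots,c_K)\ \le\ \sum_{k=1}^Kf_k(c_k)\ \le\ (1+\epsilon)\sum_{k=1}^Kf_k(\mu_k)\ =\ (1+\epsilon)\,\phi(C,R).$$

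The first inequality holds because the induced memberships are at least as good as $R$. The algorithm examines $(c_1,\dots,c_K)$, and $(C,R)$ was arbitrary. Its output therefore costs at most $(1+\epsilon)\phi^{OPT}$.

**Runtime.** There are $N^{Kt}$ choices of indices. For each choice, forming the averages and evaluating the induced solution takes time $O(KtD+NKD)$. Since $Kt\le N^{Kt}$ and $t\le2/\epsilon$, the total is $D\cdot N^{O(K/\epsilon)}$. ∎

### 4.2 Repeated Sampling (Proof of Theorem 2)

We cannot sample from the unknown clusters, so we sample from a known distribution that dominates them up to a factor $\alpha$. Comparisons of this kind are familiar from $K$-means [9, 10].

Let $t=\lceil2/\epsilon\rceil$. A *trial* draws $K$ blocks of $t$ indices. All indices are independent, and each equals $n$ with probability $w_n/W$. The trial averages the points of block $k$ to obtain $c_k$ and computes the solution induced by $(c_1,\dots,c_K)$. The algorithm returns the best result of $\lceil2\alpha^{-Kt}\rceil$ independent trials. One trial takes time $O(NDKt)$, which gives the stated runtime.

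Let $(C^*,R^*)$ have $L$ clusters, memberships $r_{nl}$ and cluster weights $R_l$. Define $f_l$ as in Section 4.1, and let

$$\psi=\sum_{l=1}^L\min f_l\ \le\ \phi(C^*,R^*).$$

Call an outcome of the first $L$ blocks *good* if $\sum_{l=1}^L f_l(c_l)\le(1+\epsilon)\psi$. Padding $R^*$ with zeros shows that $\phi(c_1,\dots,c_K)\le\sum_{l=1}^L f_l(c_l)$, so one good trial suffices.

Suppose first that the indices of block $l$ were drawn from the distribution $p_l(n)=r_{nl}^mw_n/R_l$ instead. The variable $\sum_l f_l(c_l)-\psi$ is nonnegative, and by Lemma 1 its expectation is $\psi/t\le\epsilon\psi/2$. By Markov's inequality, the outcome is good with probability at least $1/2$. (If $\psi=0$, it is good with probability $1$.)

Since $r_{nl}\le1$ and $R_l\ge\alpha W$, we have

$$w_n/W\ \ge\ \alpha\,p_l(n)\qquad\text{for all } n\in[N],\ l\in[L].$$

Thus each outcome of the first $L$ blocks is at least $\alpha^{Lt}\ge\alpha^{Kt}$ times as likely in an actual trial as under the distributions $p_l$. An actual trial is therefore good with probability at least $\alpha^{Kt}/2$. The probability that no trial is good is at most $(1-\alpha^{Kt}/2)^{2\alpha^{-Kt}}\le1/e$. ∎

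## 5 Future Work & Open Problems

The proof of Theorem 1 uses only two properties of the objective. The coefficients $r_{nk}^mw_n$ are nonnegative, and optimal memberships for given means can be computed efficiently. It therefore carries over to other membership models with these properties.

We leave open whether an equally short argument removes the balance condition from Theorem 2 while keeping the runtime linear in $N$ and $D$.

## 6 Supplementary Proofs

### 6.1 Tightness of the Analysis

The factor $1+1/t$ cannot be improved for the candidate set $\mathcal G_t$. Take $K=1$ and the standard basis of $\mathbb R^N$ with unit weights. A mean $c$ whose coordinates sum to $1$ has cost $N-2+N\|c\|^2$, so the centroid gives $\phi^{OPT}=N-1$.

Every $c\in\mathcal G_t$ has at most $t$ nonzero coordinates, and hence $\|c\|^2\ge1/t$ by the Cauchy–Schwarz inequality. The approximation ratio is at least $(N-2+N/t)/(N-1)$, which tends to $1+1/t$ as $N\to\infty$.

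### 6.2 Avoiding Roots

Roots occur only in (1), and rational approximations suffice there. Let $u_k=(\min_l d_l/d_k)^{1/(m-1)}\in(0,1]$ and $U=\sum_ku_k\ge1$, so that $r_{nk}=u_k/U$. Let $\eta=\epsilon/(2mK)$.

Bisection finds nonnegative rationals $u_k'\in[u_k-\eta,\,u_k]$ in $O(\log(1/\eta))$ steps, each of which evaluates an $(m-1)$-th power. Their sum satisfies $U'\ge U-K\eta\ge(1-K\eta)U$. The memberships $u_k'/U'$ are therefore feasible and at most $r_{nk}/(1-K\eta)$. Using them multiplies the cost by at most

$$(1-K\eta)^{-m}\le(1-\epsilon/2)^{-1}\le1+\epsilon .$$

Run both this procedure and the search of Section 4.1 with $\epsilon/3$ in place of $\epsilon$. Since $(1+\epsilon/3)^2\le1+\epsilon$, this gives a $(1+\epsilon)$-approximation using only the four arithmetic operations and comparisons. The runtime grows by a factor $O(m\log(mK/\epsilon))$ and remains within (2).
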